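# Uncertainty logics with complete bounded-premise clausal rules : a classification and two characterizations of possibilistic logic

Claude

*Autonomous unpublished manuscript*

**Abstract :** We consider propositional clauses weighted by lower bounds of an uncertainty measure. The measure ranges over any class of capacities which is closed under images, treats fully certain events as neutral for conjunction, and uses all the values of a closed scale in [0,1]. We determine which of these classes have a sound and complete system of rules on weighted clauses with a bounded number of premises. If such a system exists, then one three-premise resolution rule, with structural rules, is already complete. The logics concerned correspond one-to-one to the combination operations obeying an absorption identity. Two characterizations of possibilistic logic follow. On the scale [0,1], if the best bound for the conjunction of two equally certain events is continuous, a complete system exists only for necessity measures. If the measures are self-dual, as probabilities are, the mere ability of such a system to refute all inconsistent bases forces each measure to be the average of a possibility measure and its dual necessity measure. An approximate version is also proved.

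## 1. Introduction

Many methods of deduction under uncertainty attach a number to each clause and propagate these numbers through inference rules. Dubois and Prade [5], [6] gave resolution rules of this kind for lower bounds of necessity and possibility measures. Dubois, Lang and Prade [4] established completeness for necessity-valued clauses, and Lang, Dubois and Prade [10] extended it to possibility-valued ones. It is also observed in [4] that the corresponding rule for probabilistic logic (Nilsson [14]) is incomplete. That counterexample has three premises, so one more rule would repair it. Richer probabilistic systems have indeed been proposed (Frisch and Haddawy [9]). However, Lukasiewicz [13] showed that no system with boundedly many probabilistic premises is complete for interval bounds on conditional probabilities of conjunctive events.

Each of these results concerns one given semantics. The contrast drawn in [4] raises a wider question. Among all theories of uncertainty, which ones allow complete deduction by local rules on weighted clauses, and is possibility theory special in this respect? Friedman and Halpern [8] and Dubois, Fargier and Prade [3] arrive at structures close to possibility theory by postulating that accepted beliefs are closed under conjunction. We make no such postulate and prescribe no form for the rules. We only ask that some sound system with boundedly many premises be complete.

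We answer the question for propositional clauses carrying lower bounds, under the three assumptions on the measures stated in Section 2. Section 3 introduces a guarded resolution rule and proves it complete under two conditions. Section 4 contains the main result: these conditions are necessary for any bounded system to be complete. Section 5 deduces the two characterizations of possibilistic logic. The second one starts from the law of negation of probability theory (compare Cox [2]) and ends at exactly the two resolution rules used in [4]. Section 6 treats approximate completeness, and Section 7 applies the method to probability.

## 2. Background

A *scale* is a closed set $L\subseteq[0,1]$ containing 0 and 1; it may be finite. A *capacity* on a finite non-empty set $\Omega$ is a monotone map $g:2^\Omega\to L$ with $g(\emptyset)=0$ and $g(\Omega)=1$. A *theory* is a class $\mathcal T$ of capacities such that :

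- **(T1)** if $g\in\mathcal T$ is defined on $\Omega$ and $f:\Omega\to\Omega'$ is any map to a finite set, then the *image* $g\circ f^{-1}$ belongs to $\mathcal T$ ;
- **(T2)** if $g\in\mathcal T$ and $g(A)=1$, then $g(A\cap B)=g(B)$ for all $B$ ;
- **(T3)** every element of $L$ is a value of some $g\in\mathcal T$.

Probabilities, belief functions, lower probabilities and necessity measures form theories. Recall that a possibility measure has the form $\Pi(A)=\max_{p\in A}\pi(p)$ with $\max\pi=1$, and that its dual necessity measure is $N(A)=1-\Pi(\bar A)$.

A *weighted clause* $(C\ \alpha)$, with $\alpha\in L$, expresses $g(C)\ge\alpha$. The empty clause $\bot$ and the tautology $\top$ count as clauses, and equivalent clauses are identified. A *base* $\Gamma$ is a finite set of weighted clauses. Its *models* are the members of $\mathcal T$, defined on the interpretations of a large enough finite set of variables, which satisfy it. It *entails* the weighted clauses true in all its models. By (T1), entailment does not depend on the set of variables, and it is preserved when truth values are substituted for variables.

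Let $k\ge1$. A *$k$-derivation* from $\Gamma$ is a finite sequence of weighted clauses, each belonging to $\Gamma$ or entailed by at most $k$ earlier ones. Clauses of weight 1 count among the $k$ premises. Every sound system of rules with at most $k$ premises produces $k$-derivations, however many rules it has. We say that $\mathcal T$ is

- *$k$-complete* if, for all $\Gamma$ and $C$, the supremum of the weights of $C$ obtained by $k$-derivations is the best entailed weight ;
- *local* if it is $k$-complete for some $k$ ;
- *$k$-refuting* if every base without a model has a $k$-derivation of $(\bot\ \alpha)$ for some $\alpha>0$. This follows from $k$-completeness.

*N.B.* The refutation method of [4] adds the negated literals of $C$ with weight 1 and reads off the weight of $\bot$. Its rules remain sound when $C$ is appended to every line, and this turns the refutation into a direct derivation of $C$. Methods of this kind are therefore covered.

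The proofs are easier in terms of *doubt*, $h(A)=1-g(\bar A)$. This is a capacity with values in $1-L$, whose elements we denote by $a,b,c,d,e$. The interpretations falsifying a clause $C$ form a subcube $Q$ of the Boolean cube, possibly empty, and $(C\ \alpha)$ says that $h(Q)\le1-\alpha$. We then say that $Q$ is given doubt $1-\alpha$.

In the proofs, a *measure* is the doubt function of a member of $\mathcal T$. An *envelope* is the pointwise supremum of a non-empty family of measures on the same set. The following facts are immediate.

- Images of envelopes are envelopes. Sets of value 0 can be added to any set without changing its value.
- An envelope satisfying $\Gamma$ satisfies its consequences. If $\Gamma$ has models, their envelope gives each subcube its least entailed doubt.
- All Dirac measures are measures. For each $c$ there is a *two-point measure* on $\{\kappa,o\}$ with value $c$ at $\kappa$.

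## 3. Guarded resolution

For $\gamma\le\alpha,\beta$ in $L$, define

$$\alpha*_\gamma\beta=\inf\{g(A\cap B):\ g\in\mathcal T,\ g(A)\ge\alpha,\ g(B)\ge\beta,\ g(A\cap B)\ge\gamma\}.$$

This operation has three elementary properties :

- **(L1)** it is symmetric in $\alpha,\beta$ and non-decreasing in $(\alpha,\beta,\gamma)$ ;
- **(L2)** $\gamma\le\alpha*_\gamma\beta\le\min(\alpha,\beta)$, and $\alpha*_\gamma1=\alpha$ ;
- **(L3)** if $\gamma'=\alpha*_\gamma\beta$, then $\alpha*_{\gamma'}\beta=\gamma'$.

Here (L2) follows from (T3) and (T2), and (L3) holds because both infima range over the same set. Any operation on $L$ satisfying (L1)–(L3) will be called a *combination operation*. The following rule is sound :

$$\text{(R)}\qquad\frac{(C\vee x\ \ \alpha)\qquad(C\vee\neg x\ \ \beta)\qquad(C\ \ \gamma)}{(C\ \ \alpha*_\gamma\beta)}$$

The third premise, the *guard*, is a bound already known for the resolvent. *Guarded resolution* consists of (R) and the structural rules: the axioms $(C\ 0)$ and $(\top\ 1)$, weakening of the clause or of the weight, and the inference of anything from $(\bot\ \alpha)$ with $\alpha>0$.

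Call a capacity $g$ *stable* if the operation improves none of its values, that is, $g(A\cap B)=g(A)*_{g(A\cap B)}g(B)$ for all $A,B$. Pointwise infima of members of $\mathcal T$ are stable. Our two conditions are the converse of this fact and an absorption identity :

- **(E)** every stable capacity is a pointwise infimum of members of $\mathcal T$ ;
- **(I)** $(\alpha*_\gamma\beta)*_\gamma(\beta*_\gamma\beta)=\alpha*_\gamma\beta$ whenever $\gamma\le\alpha\le\beta$.

In terms of doubt, put $a\oplus_ce=1-\big((1-a)*_{1-c}(1-e)\big)$. Then $\max(a,e)\le a\oplus_ce\le c$, and (E) says that stable doubt functions are envelopes. For $e\le a\le c$, with $b=a\oplus_ce$ and $d=e\oplus_ce$, condition (I) gives

$$b\oplus_cd=b,\qquad d\oplus_cd=d,\qquad b\oplus_ce=b.\tag{1}$$

The first equality is (I) itself, the second is its case $a=e$, and the third follows from $e\le d$.

We say that $(a,e;c)$ is *attained* if $a\oplus_ce=c$. By (T1), this means that some *three-point envelope* $m$ on $\{\kappa,\eta,o\}$ has $m(\kappa)\le a$, $m(\eta)\le e$ and $m(\{\kappa,\eta\})=c$. By (L3), $(a,e;a\oplus_ce)$ is always attained.

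<u>Theorem 1</u> : If a theory satisfies (E) and (I), guarded resolution derives every consequence of every base.

<u>Proof</u> : Fix a base $\Gamma$, and let $\Lambda_0$ consist of 0, 1 and the doubts occurring in $\Gamma$. Let $\Lambda$ be the finite set obtained by adding all values $\lambda\oplus_{\lambda'}x$, where $\lambda<\lambda'$ are consecutive in $\Lambda_0$, $x\in\Lambda_0$ and $x\le\lambda$.

<u>Lemma 1.1</u> : If $e\in\Lambda_0$, $a,c\in\Lambda$ and $e\le a\le c$, then $b=a\oplus_ce$ belongs to $\Lambda$.

<u>Proof</u> : Suppose not. Then $a<b<c$, and $\lambda<b<\lambda'$ for consecutive elements of $\Lambda_0$, with $e\le\lambda$. Put $s(x)=\lambda\oplus_{\lambda'}x$. The elements of $\Lambda$ strictly between $\lambda$ and $\lambda'$ are values of this non-decreasing function.

If $a>s(e)$, then $a=s(x)$ for some $x>e$. By (L3) and (1), $b=a\oplus_be\le s(x)\oplus_{\lambda'}x=a$, which is false. So $a\le s(e)$, and $b=a\oplus_be\le s(e)\oplus_{\lambda'}e=s(e)$.

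Consequently $c'=\min(c,s(e))$ exceeds $b$, and $c'=s(x)$ for some $x\le e$. By (L3) and (1) again, $c'=\lambda\oplus_{c'}x\le b\oplus_ce=b$, a contradiction. Q.E.D.

We maintain a monotone function $\psi$ from subcubes to $\Lambda$ such that doubt $\psi(Q)$ is derivable for each $Q$. Initially $\psi(\emptyset)=0$, and otherwise $\psi(Q)$ is the least doubt given by $\Gamma$ to a subcube containing $Q$, or 1 if there is none. Let $\rho(p)\in\Lambda_0$ be the initial value of the point $p$. The *hull* of a set of points is the smallest subcube containing it.

<u>Lemma 1.2</u> : Let $Q\ne\emptyset$, $c=\psi(Q)$, and $e\in\Lambda_0$ with $e\le c$. Let $Q'$ be the hull of $\{p\in Q:\rho(p)>e\}$, and $a=\max(e,\psi(Q'))$. Then doubt $b=a\oplus_ce$ is derivable for every subcube $R\subseteq Q$.

<u>Proof</u> : The guard $c$ is available for every such $R$. Put $d=e\oplus_ce\le b$. A subcube disjoint from $Q'$ gets doubt $d$, by induction on its dimension, since its points have doubt $e$ and $d\oplus_cd=d$. A subcube contained in $Q'$ gets doubt $a\le b$. For any other $R$, some variable is fixed in $Q'$ and free in $R$. Split $R$ on this variable. One half is disjoint from $Q'$ and gets $d$, and the other gets $b$ by induction. Rule (R) gives $b\oplus_cd=b$. Q.E.D.

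The *move* $(Q,e)$ replaces $\psi(R)$ by $\min(\psi(R),b)$ for all $R\subseteq Q$. It keeps $\psi$ monotone and $\Lambda$-valued. It leaves the values of points unchanged, since $\rho\le a\le b$ on $Q$. After finitely many moves, no move changes $\psi$. If the whole cube then has doubt less than 1, everything is derivable, so suppose that it has doubt 1.

Call *slice* a set $Q\cap\{\rho>s\}$, with $Q$ a subcube and $s$ real. Define

$$h(A)=\max\{\psi(\operatorname{hull}Y):\ Y\subseteq A,\ Y\text{ a slice}\}.$$

This is a capacity which agrees with $\psi$ on subcubes. We show that it is stable. Let $e=h(B)\le a=h(A)$ and $c=h(A\cup B)>0$. Choose a slice $Y=Q\cap\{\rho>s\}$ achieving $c$. We may take $Q=\operatorname{hull}Y$, so that $\psi(Q)=c$. Let $e'$ be the largest element of $\Lambda_0$ not exceeding $e$. The set $\{\rho>e'\}=\{\rho>e\}$ is disjoint from $B$.

- If $s\ge e'$, then $Y\subseteq A$, and $c\le a\le a\oplus_ce$.
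- If $s<e'$, the slice $Y'=Q\cap\{\rho>e'\}$ lies in $A$, so $\psi(\operatorname{hull}Y')\le a$. As the move $(Q,e')$ changes nothing, $c\le\max(e',\psi(\operatorname{hull}Y'))\oplus_ce'\le a\oplus_ce$.

By (E), $h$ is an envelope. It satisfies $\Gamma$, so $\Gamma$ entails no doubt below $\psi(Q)$ for any $Q$. This proves Theorem 1. Q.E.D.

## 4. Classification of the local theories

<u>Theorem 2</u> : Every local theory satisfies (E) and (I).

The proof uses three lemmas, which hold in any theory. Fix $k$ and put $r=2k$.

A *barrier* assigns a doubt $\psi(Q)$ to each subcube of some cube, with value 0 on $\emptyset$ and 1 on the whole cube, subject to the following condition. For all subcubes $Q,Q_1,\dots,Q_k$ with $\psi(Q)>0$, there is an envelope $m$ on the cube such that

$$m(Q)\ge\psi(Q)\qquad\text{and}\qquad m(Q_j)\le\psi(Q_j)\quad(j=1,\dots,k).\tag{2}$$

Let $\Gamma_\psi$ be the base giving each $Q$ doubt $\psi(Q)$. The use of locally consistent objects against bounded proofs is a familiar idea in proof complexity (see, e.g., Atserias and Dalmau [1]).

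<u>Lemma 2.1</u> : If $\psi$ is a barrier, no $k$-derivation from $\Gamma_\psi$ gives a subcube $Q$ a doubt below $\psi(Q)$. Hence $\Gamma_\psi$ has a model if $\mathcal T$ is $k$-refuting, and the envelope of its models agrees with $\psi$ if $\mathcal T$ is $k$-complete.

<u>Proof</u> : Substitute truth values for any extra variables, and use induction on the derivation. At each step the envelope in (2) satisfies the premises, hence the conclusion. Q.E.D.

Let $W=\{\kappa,1,\dots,r\}$, and call $1,\dots,r$ the *petals*. For $a\le c$, write $a\to_ec$ if some envelope $m$ on $W\cup\{o\}$ satisfies

$$m(W)=c,\qquad m(W\setminus\{i\})\le a,\qquad m(\{i\})\le e\qquad(i=1,\dots,r).$$

Two-point measures show that $c\to_ec$ always holds. Write $a\Rightarrow_ec$ if there is a finite *ladder* $a=c_0\to_ec_1\to_e\cdots\to_ec_J=c$. Lemma 2.2 will produce ladders from attained triples, and Lemma 2.3 will produce envelopes from ladders.

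In both lemmas, a point of the cube on the variables $V$ is identified with its set of true variables, and $\mathbf 0$ is the all-false point. For $S\subseteq V$ put $Q_S=\{T:T\subseteq S\}$. Every other non-empty subcube *pins* some variable, that is, fixes it to true. When checking (2), we discard the $Q_j$ which are empty or have $\psi(Q_j)=1$, since they impose no constraint.

<u>Lemma 2.2</u> : Let $e\le d\le c_0\le\dots\le c_J$, with $J\ge1$. Suppose that $(e,e;d)$ and all the $(c_{i-1},d;c_i)$ are attained. Then there are a barrier $\psi$ and a subcube $Q^*$ with $\psi(Q^*)=c_J$, such that

$$c_0\Rightarrow_e\max(c_0,H(Q^*))$$

for every envelope $H$ satisfying $\Gamma_\psi$. If $c_J=1$, then $Q^*$ is the whole cube.

<u>Proof</u> : Put $M=r(k+1)$, and take a set $V_0$ of $M+(J+1)k$ variables. Let $V=V_0$ if $c_J=1$, and $V=V_0\cup\{z\}$ with a new variable $z$ otherwise. Put $Q^*=Q_{V_0}$, and let $X$ be the set of points $T\subseteq V_0$ with $1\le|T|\le k+1$. Let $\psi(Q)$ be the largest applicable value in the following list, or 0 if none applies :

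- 1, if $Q\not\subseteq Q^*$ ;
- $e$, if $Q$ contains a point of $X$, and $d$, if it contains two ;
- $c_0$, if $Q=Q_S$ with $S\subseteq V_0$ ;
- $c_i$, for $1\le i\le J$, if $Q=Q_S$ with $S\subseteq V_0$ and $|S|\ge M+ik$.

We check (2). The remaining $Q_j$ lie in $Q^*$. From each one that pins a variable, choose one pinned variable, and let $U$ be the set of these choices, so that $|U|\le k$. The point $V\setminus U$ lies in no $Q_j$. Indeed, if $z\in V$, it is outside $Q^*$. If $V=V_0$, it avoids the $Q_j$ that pin a variable, and any $Q_S$ containing it has value $c_J=1$. In the images taken below, $o$ is always sent to this point.

If $Q\not\subseteq Q^*$, use a Dirac measure at a point of $Q\setminus Q^*$. If $\psi(Q)$ comes from the entry $e$ or $c_0$, use a two-point measure, sending $\kappa$ to a point of $Q\cap X$ or to $\mathbf 0$ respectively. If it comes from the entry $d$, use the envelope for $(e,e;d)$, sending $\kappa$ and $\eta$ to two points of $Q\cap X$. In these cases (2) is immediate from the list.

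There remains the case $Q=Q_S$, $\psi(Q)=c_i$, $|S|\ge M+ik$. For each $Q_j$ of the form $Q_{S_j}$ with $S\not\subseteq S_j$, choose an element of $S\setminus S_j$. Let $T_0$ be the set of these choices. There are more than $k$ points $T_0\cup\{u\}$ with $u\in S\setminus T_0$, and all lie in $Q\cap X$. So one of them, say $T$, is not the only point of $X$ in any $Q_j$. Use the envelope for $(c_{i-1},d;c_i)$, sending $\kappa$ to $K=S\setminus U$ and $\eta$ to $T$. Then $m(Q)\ge c_i$, and the other inequalities of (2) follow from three observations.

- If $Q_j$ contains $T$, it contains two points of $X$, so $\psi(Q_j)\ge d$.
- If $Q_j$ contains $K$, it pins nothing. So it is some $Q_{S_j}$ with $|S_j|\ge|S|-k$, and $\psi(Q_j)\ge c_{i-1}$.
- If $Q_j$ contains both, then $S_j\supseteq S$ by the choice of $T_0$, and $\psi(Q_j)\ge c_i$.

Thus $\psi$ is a barrier. Now let $H$ satisfy $\Gamma_\psi$, and put

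$$b_i=\max\Big(c_0,\ \max_{Y\subseteq X,\ |Y|\le i}H(\{\mathbf 0\}\cup Y)\Big).$$

If $|Y|<r$, then $\{\mathbf 0\}\cup Y$ lies in some $Q_S$ with $|S|<M$, whose value is $c_0$. So $b_i=c_0$ for $i<r$. If $b_i>b_{i-1}$, the maximum is achieved by a set $Y$ of $i\ge r$ points. Send $r$ of them to the petals, the rest of $\{\mathbf 0\}\cup Y$ to $\kappa$, and all other points to $o$. Points of $X$ have doubt $e$, so the image of $H$ shows that $b_{i-1}\to_eb_i$. Finally, the points of $Q^*$ outside $\{\mathbf 0\}\cup X$ have doubt 0, so $b_{|X|}=\max(c_0,H(Q^*))$. Q.E.D.

<u>Lemma 2.3</u> : Let $h$ be a capacity with values in $1-L$ on a set $P$ of $n\ge2$ points. Suppose that each $A\subseteq P$ with $|A|\ge2$ contains a point $p_A$, of least value among the points of $A$, such that

$$h(A\setminus\{p_A\})\Rightarrow_{h(p_A)}h(A)$$

by a ladder of at most $J$ steps, where $J\ge1$. Then there are a barrier $\psi$ on $nr(nJ+1)$ variables and subcubes $Q^B$ with $\psi(Q^B)=h(B)$ for all $B\subseteq P$. Moreover, if an envelope $H$ satisfies the clauses of doubt 0 in $\Gamma_\psi$, then $B\mapsto H(Q^B)$ is an image of $H$.

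<u>Proof</u> : Pad the ladders to the form $c^A_0\to\cdots\to c^A_J$. Put $w=r(nJ+1)$, $\hat A=A\times\{1,\dots,w\}$ and $V=\hat P$. The *block* of $p$ is $\{p\}\times\{1,\dots,w\}$. For $S\subseteq V$ and $|A|\ge2$, put

$$t_A(S)=(n-|A|+1)J+1-\big\lceil|\hat A\setminus S|/r\big\rceil.$$

If $t_A(S)\ge0$, then $|\hat A\setminus S|<w$, so $S$ meets the block of every point of $A$. If also $|A|\ge3$, then $t_{A\setminus\{p_A\}}(S)\ge J$.

Let $\varphi(S)$ be the largest of 0 and the following terms :

- the *point terms* $h(p)$, for each $p$ whose block meets $S$ ;
- the *ladder terms* $c^A_{\min(J,t_A(S))}$, for each $A$ with $t_A(S)\ge0$.

We have $\varphi(\hat B)=h(B)$, because only points and subsets of $B$ contribute, and $B$ itself contributes $h(B)$. Define

$$\psi(Q)=\varphi(\{u\in V:\{u\}\in Q\}),\qquad Q^B=Q_{\hat B}.$$

All points other than the *unit points* $\{u\}$ have doubt 0. Map each unit point to the element of $P$ indexing its block, and the other points anywhere. The preimage of $B$ and the subcube $Q^B$ contain the same unit points. This proves the last assertion of the lemma.

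We check (2). From each remaining $Q_j$ that pins variables, choose two of them, or one if it pins only one. Let $U$ be the set of these choices, so that $|U|\le r$. The point $V\setminus U$ avoids these $Q_j$. It avoids the others too, since $S\supseteq V\setminus U$ implies $t_P(S)\ge J$ and $\varphi(S)=1$. We send $o$ to this point.

Let $S=\{u:\{u\}\in Q\}$. If a point term $h(p)$ achieves $\varphi(S)$, take $u\in S$ in the block of $p$, and use a two-point measure with $\kappa$ sent to $\{u\}$. Every subcube containing $\{u\}$ has value at least $h(p)$, so (2) holds.

Otherwise, choose a minimal $A$ whose ladder term $c^A_i$ achieves $\varphi(S)$, where $i=\min(J,t_A(S))$. Then $i\ge1$, because the value $c_0^A=h(A\setminus\{p_A\})$ is also contributed by $A\setminus\{p_A\}$. Since $S$ meets two blocks, $Q$ pins nothing, and $Q=Q_S$.

Put $S'=S\cap\hat A$, $K=S'\setminus U$ and $S'\cap U=\{u_1,\dots,u_s\}$, where $s\le r$. Take the envelope for the step $c^A_{i-1}\to c^A_i$. Send petal $l\le s$ to $K\cup\{u_l\}$, and send $\kappa$ and the other petals to $K$. All of $W$ lands in $Q$, so the image $m$ has $m(Q)\ge c_i^A$. Consider a $Q_j$ with non-empty preimage.

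- Suppose that $Q_j$ pins a variable. Each image point of $W$ contains at most one element of $U$. So $Q_j$ pins exactly one variable, some $u_l$, and its preimage is the petal $l$. As $\{u_l\}\in Q_j$ and $u_l\in\hat A$, we get $m(Q_j)\le h(p_A)\le\psi(Q_j)$.
- Suppose that $Q_j=Q_{S_j}$ with $S_j\supseteq S'$. Then $t_A(S_j)\ge t_A(S)$, and $m(Q_j)\le c^A_i\le\psi(Q_j)$.
- Suppose that $Q_j=Q_{S_j}$ with $S_j\not\supseteq S'$. Then $S_j\supseteq K$, so $t_A(S_j)\ge t_A(S)-1$ and the preimage misses a petal. Hence $m(Q_j)\le c^A_{i-1}\le\psi(Q_j)$. Q.E.D.

For $e\le a\le b$, let $h[a,e,b]$ be the capacity on $\{\kappa,\eta,o\}$ with values $a,e,b$ on $\{\kappa\},\{\eta\},\{\kappa,\eta\}$, and value 1 on the sets containing $o$. It satisfies the hypothesis of Lemma 2.3 as soon as $a\Rightarrow_eb$. Indeed, when $o\in A$ we can take $p_A\ne o$ and a constant ladder.

<u>Proof of Theorem 2</u> : Let $\mathcal T$ be $k$-complete. By Lemma 2.1, the last two lemmas take a simple form. The hypotheses of Lemma 2.2 imply $c_0\Rightarrow_ec_J$, and every capacity satisfying the hypothesis of Lemma 2.3 is an envelope. Taking $d=e$ and $J=1$, we get

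$$e\le a\ \text{ and }\ (a,e;b)\text{ attained}\qquad\text{imply}\qquad a\Rightarrow_eb.\tag{3}$$

Let $h$ be a stable doubt function on at least two points, the case of one point being trivial. If $|A|\ge2$ and $p$ has least value in $A$, the triple $(h(A\setminus\{p\}),h(p);h(A))$ is attained. By (3) and Lemma 2.3, $h$ is an envelope. This is (E).

Let $e\le a\le c$, and put $b=a\oplus_ce$, $d=e\oplus_ce$ and $b'=b\oplus_cd$. By (3), $a\Rightarrow_eb$. The triples $(e,e;d)$ and $(b,d;b')$ are attained and $d\le b$, so Lemma 2.2 gives $b\Rightarrow_eb'$. Joining the two ladders gives $a\Rightarrow_eb'$. Hence $h[a,e,b']$ is an envelope. Since $b'\le c$, this implies $b'\le a\oplus_ce=b$. So $b'=b$, which is (I). Q.E.D.

<u>Corollary 1</u> : For any theory, the following are equivalent : it is local ; guarded resolution is complete for it ; it satisfies (E) and (I). Moreover, the entailment relations of the local theories on $L$ correspond one-to-one to the combination operations on $L$ satisfying (I).

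<u>Proof</u> : The equivalence follows from Theorems 1 and 2. For a local theory the operation determines the entailment, by Theorem 1. Conversely, $\alpha*_\gamma\beta$ is the best weight of $z$ entailed by $(z\vee x\ \alpha)$, $(z\vee\neg x\ \beta)$ and $(z\ \gamma)$. To see this, map $A\cap B$ to a model of $z$, map $A\setminus B$ to $\neg z\wedge x$, and map the rest to $\neg z\wedge\neg x$.

Now take any combination operation satisfying (I), and let $\mathcal T$ be the class of all capacities stable for it. Then (T1) is clear, and (T2) follows from (L2). By (L2) and (L3), each $h[a,e,a\oplus_ce]$ is stable. This gives (T3), and shows that the doubt operation of $\mathcal T$ is at least the given $\oplus$. It is at most the given $\oplus$ by stability and (L1). So $\mathcal T$ has the given operation and satisfies (E) and (I). Q.E.D.

<u>Corollary 2</u> : A local theory is 2-complete if and only if $\alpha*_\gamma\beta=\max(\gamma,\alpha*_0\beta)$ for all $\gamma\le\alpha,\beta$. In that case the guard can be dropped from (R).

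<u>Proof</u> : If the equality holds, the conclusion of (R) is either its guard or the conclusion of the two-premise rule using $*_0$.

Conversely, let $a,e\le c$ and $b=\min(c,a\oplus_1e)$. In a square, give an edge $\{u,v\}$ doubt $b$, its ends doubts $a$ and $e$, and all other non-empty subcubes doubt 1. This is a barrier for $k=2$, with $o$ sent outside the edge. Dirac and two-point measures give (2) unless $Q$ is the edge. For the edge, use the envelope for $(a,e;a\oplus_1e)$ if the two premises are $\{u\}$ and $\{v\}$. Otherwise use a two-point measure with value $b$ at an end which is not a premise. By Lemma 2.1, 2-completeness gives $b\le a\oplus_ce$. The reverse inequality always holds. Q.E.D.

<u>Remark</u> : Three premises are sometimes needed. On $L=\{0,\frac13,\frac23,1\}$, let $\alpha*_\gamma\beta$ be $\min(\alpha,\beta)$ if $\gamma>0$ or $\max(\alpha,\beta)=1$, and 0 otherwise. This combination operation satisfies (I). It violates the equality of Corollary 2 at $\alpha=\beta=\frac23$, $\gamma=\frac13$.

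## 5. Two characterizations of possibilistic logic

Let $\delta(\alpha)=\alpha*_0\alpha$ be the best bound for the conjunction of two events of certainty at least $\alpha$. For probabilities and belief functions, $\delta(\alpha)=\max(0,2\alpha-1)$.

<u>Theorem 3</u> : Let $\mathcal T$ be a theory on $[0,1]$ for which $\delta$ is continuous. Then $\mathcal T$ is local if and only if all its members are necessity measures. Its entailment is then that of the class of all necessity measures.

<u>Proof</u> : If $\mathcal T$ is local, (I) gives $\delta\circ\delta=\delta$. Since $\delta(0)=0$ and $\delta(1)=1$, the continuous map $\delta$ is onto, so it is the identity. Hence $g(A\cap B)=\min(g(A),g(B))$ for every $g\in\mathcal T$.

Conversely, suppose that all members are necessity measures, so that all envelopes are possibility measures. A two-point measure with value $c<1$ at $\kappa$ has value 1 at $o$. Every possibility measure is a supremum of images of such measures and of Dirac measures. So the envelopes are exactly the possibility measures, and $\oplus_c$ is the maximum. Conditions (E) and (I) follow. Q.E.D.

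The full logic of [4] also has possibility-valued clauses. Both kinds of valuation are lower bounds on the single capacity $(\Pi+N)/2$, called a credibility measure by Liu and Liu [12]. Indeed $(\Pi\ \beta)$ is the bound $\beta/2$, and $(N\ \alpha)$, for $\alpha>0$, is the bound $(1+\alpha)/2$. Like a probability, this capacity is *self-dual* : $g(A)+g(\bar A)=1$. The next theorem needs no continuity, and only the refutation of inconsistent bases.

<u>Theorem 4</u> :

(a) If a theory of self-dual capacities is $k$-refuting for some $k$, then each of its members equals $(\Pi+N)/2$ for some possibility measure $\Pi$.

(b) The theory of all capacities $(\Pi+N)/2$ is 2-complete. Its operation $\alpha*_0\beta$ equals $\min(\alpha,\beta)$ if $\alpha+\beta>1$, and 0 otherwise.

<u>Proof of (a)</u> : A self-dual capacity is its own doubt function. Suppose that some measure $h$ has

$$e=\max(h(A),h(B))<\tfrac12\qquad\text{and}\qquad x=h(A\cup B)>e.$$

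The complement of $A\cup B$ has value $1-x$. We choose data for Lemma 2.2 as follows.

- If $x\ge1-e$, take $d=e$ and $(c_0,c_1,c_2)=(e,x,1)$.
- If $x<1-e$, take $d=x$ and $(c_0,c_1)=(\max(x,1-x),1)$.

In both cases the required triples are attained, as $h$ shows, and $c_0+e<1$. The barrier of Lemma 2.2 has a model by Lemma 2.1, and $Q^*$ is the whole cube. Hence $c_0\Rightarrow_e1$.

Apply Lemma 2.3 to the capacity on the two points $\kappa,\eta$ with values $c_0$ and $e$. This barrier also has a model. An image of that model is a measure $m$ on $\{\kappa,\eta\}$ with $m(\kappa)+m(\eta)\le c_0+e<1$, which contradicts self-duality.

So $h(A\cup B)=\max(h(A),h(B))$ whenever this maximum is less than $\frac12$. The last step is known (Li and Liu [11]). The function $\Pi=\min(1,2h)$ is a possibility measure, its dual is $N=\max(0,2h-1)$, and $\Pi+N=2h$.

<u>Proof of (b)</u> : Let $m=(\Pi+N)/2$. For $a<\frac12$, the inequality $m(A)\le a$ means $\Pi(A)\le2a$. For $a\ge\frac12$, it means $\Pi(\bar A)\ge2-2a$.

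Let $e\le a\le c$. If $a+e<1$, these descriptions give $a\oplus_ce=a$ : when $a\ge\frac12$, a point with $\pi\ge2-2a$ lies in no set with $\Pi\le2e$. If $a+e\ge1$, the distribution $(1,\,2-2a,\,2-2c)$ on $(\kappa,\eta,o)$ gives $a\oplus_ce=c$. This is the announced operation. It satisfies (I) and the equality of Corollary 2.

For (E), let $h$ be a stable doubt function. By stability, a set whose points all have value less than $\frac12$ has the largest of these values. Fix a set $B$, and let $c=h(B)$. Define

$$\pi(p)=\min(1,2h(p))\ \text{ on }B,\qquad\pi(p)=\min(1,2h(p),2-2c)\ \text{ outside }B.$$

Some point has value at least $\frac12$, and if $c\ge\frac12$ such a point lies in $B$. So $\max\pi=1$, and the associated $m$ satisfies $m(B)\ge c$.

It remains to see that $m(A)\le a$ whenever $a=h(A)$. This is clear if $a<\frac12$ or $a=1$. Otherwise, stability shows that $A\cup\{p:h(p)<1-a\}$ still has value $a$. This set therefore misses some point $p$, which can be chosen in $B$ if $a<c$. Then $p\notin A$ and $\pi(p)\ge2-2a$, as required. So $h$ is the supremum of these measures $m$ as $B$ varies. Q.E.D.

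<u>Remark</u> : The operation in (b) is the nilpotent minimum (Fodor [7]). Translated back into valuations $(N\ \alpha)$ and $(\Pi\ \beta)$, it gives exactly the resolution rules (1) and (3) of [4]. Part (b) is thus a form of the propositional completeness result of [10]. The new part is (a), which makes this the largest self-dual theory having a complete bounded system of clausal rules.

## 6. Extension to approximate completeness

One may be content with bounds that are close to the best ones. Let $\omega:[0,1]\to[0,1]$ be non-decreasing. Call $\mathcal T$ *$(k,\omega)$-complete* if, whenever a base entails $(C\ \ 1-b)$, the supremum of the weights of $C$ obtained by $k$-derivations is at least $1-\omega(b)$.

<u>Theorem 5</u> : Let the theory $\mathcal T$ be $(k,\omega)$-complete, and let $g\in\mathcal T$ and $\alpha\in L$. If $g(A_i)\ge\alpha$ for $i=1,\dots,n$, then, whatever $n$ is,

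$$g(A_1\cap\dots\cap A_n)\ \ge\ 1-\omega\big(\omega(1-\delta(\alpha))\big).$$

<u>Proof</u> : By Lemma 2.1, if $\psi$ is a barrier and $\Gamma_\psi$ entails doubt $b$ for $Q$, then $\psi(Q)\le\omega(b)$.

Let $h$ be the doubt function of $g$, and $e=1-\alpha$. Apply Lemma 2.2 with $d=c_0=e$ and $c_i=\max(e,h(\bar A_1\cup\dots\cup\bar A_i))$. The triple $(c_{i-1},e;c_i)$ is attained, trivially if $c_i=e$, and through $h$ otherwise. Put $b=\max(e,H(Q^*))$, where $H$ is the envelope of the models of $\Gamma_\psi$, or $b=e$ if there is no model. Then $c_n\le\omega(b)$ and $e\Rightarrow_eb$.

Now apply Lemma 2.3 to $h[e,e,b]$. By its last assertion, the resulting base entails doubt $e\oplus_1e=1-\delta(\alpha)$ for $Q^{\{\kappa,\eta\}}$. Hence $b\le\omega(1-\delta(\alpha))$. Q.E.D.

For instance, suppose that doubt is subadditive, and that bounded rules always recover the entailed doubt within a factor $F$. Then any number of statements of doubt $e$ have a conjunction of doubt at most $2F^2e$. Even approximate completeness thus enforces the weakest link principle of possibilistic logic, up to a constant.

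## 7. Illustrative example

We return to the probabilistic case considered in [4]. Probabilities, belief functions and lower probabilities have the same envelopes, hence the same entailment.

<u>Corollary 3</u> : In these theories, for all integers $k\ge1$ and $q\ge3$, there are a base and a clause $C$ on at most $36k^2q$ variables such that :

- two clauses of the base have weight $1-1/q$, and all the others have weight 1 ;
- the base entails $(C\ \ 1-2/q)$ ;
- no $k$-derivation gives $C$ a positive weight.

<u>Proof</u> : Put $e=1/q$, $J=(q-1)r$ and $c_i=e+ie/r$, so that $c_J=1$. The probability with mass $e/r$ on each petal, $c_i-e$ on $\kappa$ and $1-c_i$ on $o$ shows that $c_{i-1}\to_ec_i$. Apply Lemma 2.3 to $h[e,e,1]$. The number of variables is $3r(3J+1)\le36k^2q$.

Keep from $\Gamma_\psi$ only the clauses of doubt 0 and those of $Q^{\{\kappa\}}$ and $Q^{\{\eta\}}$. Let $C$ be the clause of $Q^{\{\kappa,\eta\}}$. The last assertion of Lemma 2.3 and subadditivity show that doubt $2/q$ is entailed for it. Its value under $\psi$ is 1, so Lemma 2.1 applies. Q.E.D.

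Thus, for any fixed number of premises, two clauses of probability 0.999 and some certain knowledge can imply a clause with probability 0.998, while every sound system of clausal rules of that size returns only the bound 0.

## 8. Concluding remarks

Under (T1)–(T3), adding further clausal rules of bounded size never repairs the incompleteness of guarded resolution. Completeness depends on the measures themselves, through conditions (E) and (I). With the continuity assumption of Theorem 3, or with self-duality, these conditions leave only possibilistic measures.

The results concern propositional derivations whose lines are clauses with one lower bound from a totally ordered scale. They do not cover rules on arbitrary formulas or on intervals of values, and they say nothing about the length of derivations. The variable certainty weights of [4] suggest the same question for partially ordered scales. Our proofs compare weights at several steps, and that case is left open.
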